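# A Short Proof of the 2ⁿ Bound on the Expected Number of Extreme Points of a Random Linear Program

Claude

*Autonomous unpublished manuscript*

Berenguer and Smith showed that a system of linear inequalities in $n$ variables, conditioned on being feasible, has at most $2^n$ extreme points on average. The coefficients may have any distribution, provided that the inequality directions come from fair coins independent of one another and of the coefficients. We give a short proof that treats degenerate and nondegenerate systems alike. It rests on the fact that reversing a constraint which is tight at a point does not affect the feasibility of that point.

*Key words:* Random linear program, sign invariance, extreme points, degeneracy, lexicographic order.

In the sign invariant model of linear programming, the direction of each inequality is decided by a fair coin. Adler and Berenguer (1981) and May and Smith (1982) found that, for nondegenerate data, a nonempty feasible set in $\mathbb{R}^n$ then has on average no more extreme points than the $n$-cube. Berenguer and Smith (1986) removed all assumptions on the data. Their proof reduces to the full-dimensional regions cut out by the constraint hyperplanes. It uses a formula of Winder (1966) to show that the number of regions at a vertex lying on one side of a generic hyperplane does not depend on that hyperplane. It then compares this number with the number of all regions at the vertex, and sums over the vertices. Fukuda, Tamura and Tokuyama (1993) later bounded average face numbers of every dimension by those of a cube, for arbitrary spherical arrangements and oriented matroids.

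We prove the theorem of Berenguer and Smith directly from the coin tosses. Given that a vertex of the arrangement is feasible, it is the lexicographically smallest feasible point with probability at least $2^{-n}$. A feasible set has at most one smallest point, and the bound follows. The argument needs no counting of regions, induction, generic hyperplane or reduction to full dimension.

Several ingredients are old. Charging a region to its lowest vertex is classical, and appears in Lemma 4 of Berenguer and Smith (1986). Orienting $n$ constraints so that their intersection point becomes optimal is familiar from sign invariant analyses of nondegenerate programs (see, for example, Adler and Berenguer (1981) and Adler, Karp and Shamir (1986)). Lexicographic tie breaking goes back to Dantzig, Orden and Wolfe (1955). What we add is the observation that these devices apply unchanged at a degenerate vertex, once lower-dimensional feasible sets are kept in the count.

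## 1. The sign invariant model

Let $A$ be a random $m \times n$ matrix with rows $a_1, \ldots, a_m$, let $b$ be a random $m$-vector, and let $e \in \{0,1\}^m$ be a random vector of directions. The feasible set is

$$S = \{x \in \mathbb{R}^n : a_i x \ge b_i \text{ if } e_i = 1, \ \ a_i x \le b_i \text{ if } e_i = 0\}.$$

Rows may be zero or repeated, and $S$ may be empty, unbounded or of any dimension. Write $v(S)$ for its number of extreme points, with $v(\emptyset)=0$.

For fixed $(A,b)$, constraint $i$ is *tight* at $p$ if $a_i p = b_i$. The point $p$ is *basic* if the rows tight at $p$ have rank $n$. Neither notion depends on $e$, and there are finitely many basic points. Every extreme point $p$ of $S$ is basic. Otherwise some $d \ne 0$ would be orthogonal to all rows tight at $p$, and $p \pm td$ would lie in $S$ for small $t>0$.

We use the lexicographic order on $\mathbb{R}^n$: $x \succeq y$ if $x=y$ or the first nonzero coordinate of $x-y$ is positive. This order is total, and nonnegative linear combinations of vectors $\succeq 0$ are again $\succeq 0$.

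## 2. The bound for arbitrary constraint data

**Theorem 1** (Berenguer and Smith (1986)). *Let $(A,b)$ have an arbitrary joint distribution. Let $e_1, \ldots, e_m$ be independent with $P(e_i=1)=\frac12$, and let $e$ be independent of $(A,b)$. Then for all $m$ and $n$,*

$$E[\,v(S) \mid S \ne \emptyset\,] \le 2^n .$$

We need one fact from linear algebra.

**Lemma 1.** *Let $B$ index $n$ constraints that are tight at $p$ and have linearly independent rows. These constraints can be given directions so that every $x$ satisfying them has $x \succeq p$.*

**Proof.** Let $d_i$, $i \in B$, be the columns of the inverse of the matrix with rows $a_i$, $i \in B$. For every $x$,

$$x - p = \sum_{i \in B} (a_i x - b_i)\, d_i .$$

Give constraint $i$ the direction $\ge$ if $d_i \succeq 0$, and the direction $\le$ otherwise. If $x$ satisfies these constraints, every term of the sum is $\succeq 0$. $\square$

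**Proof of Theorem 1.** First fix $(A,b)$. For each basic point $p$, choose $n$ linearly independent constraints tight at $p$. Let $G_p$ be the event that they receive the directions given by Lemma 1, so that $P(G_p)=2^{-n}$.

A constraint tight at $p$ holds at $p$ in either direction. The event $\{p \in S\}$ therefore depends only on the coins of the constraints not tight at $p$, and is independent of $G_p$.

When both events occur, $p$ is the lexicographically smallest point of $S$. This happens for at most one $p$, and for none if $S$ is empty. Summing over the basic points gives

$$2^{-n} E[v(S)] \;\le\; \sum_p 2^{-n} P(p \in S) \;=\; \sum_p P(p \in S \text{ and } G_p) \;\le\; P(S \ne \emptyset). \tag{1}$$

Since $e$ is independent of $(A,b)$, averaging (1) over $(A,b)$ gives $E[v(S)] \le 2^n P(S \ne \emptyset)$ for random data as well. Finally, divide by $P(S \ne \emptyset)$, which is at least $2^{-m}$ because some choice of directions makes the origin feasible. $\square$

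Theorem 1 is now proved. The argument of Berenguer and Smith also gives the bound when $S$ is conditioned on having dimension $n$, and for completeness we include a separate short proof of that variant. The method is the standard one of deletion and restriction (see Zaslavsky (1975)), and we claim no novelty for it. The *regions* of a finite set of hyperplanes are the closures of the components of the complement of their union.

**Proposition 1.** *Suppose that finitely many hyperplanes divide $\mathbb{R}^n$ into $N$ regions, and let $V$ be the sum of $v(R)$ over the regions $R$. Then $V \le 2^n N$. Consequently, under the hypotheses of Theorem 1, $E[\,v(S) \mid \dim S = n\,] \le 2^n$.*

**Proof.** We use induction on the number of distinct hyperplanes, for all $n$ at once. If there are none, then $N=1$ and $V \le 1$. Otherwise remove one hyperplane $H$. Let $N', V'$ be the counts for the remaining hyperplanes, and let $N'', V''$ be the counts for the partition they induce on $H \cong \mathbb{R}^{n-1}$.

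Restoring $H$ splits in two each region $Q$ whose interior it meets, and leaves the other regions unchanged. The sections $Q \cap H$ of the split regions are the regions of $H$, each occurring once. Hence $N = N' + N''$.

Consider an extreme point of one of the two halves of $Q$. If it lies on $H$, it is extreme in $Q \cap H$. If not, it belongs to only one half, and it is extreme in $Q$ because that half and $Q$ coincide near it. The two halves thus contribute at most $v(Q)+2v(Q\cap H)$ to $V$, and

$$V \le V' + 2V'' \le 2^n N' + 2 \cdot 2^{n-1} N'' = 2^n N .$$

For the last assertion, fix $(A,b)$. The $n$-dimensional values of $S$ are the regions of the hyperplanes $a_i x = b_i$ with $a_i \ne 0$. Each arises from exactly $2^z$ vectors $e$, where $z$ is the number of indices with $a_i=0$ and $b_i=0$. So $E[v(S)\mathbf{1}_{\{\dim S=n\}}] \le 2^n P(\dim S=n)$, and this probability is positive. Average over $(A,b)$ and divide. $\square$

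## 3. Concluding remarks

A small example shows why it helps to keep the lower-dimensional feasible sets. Three distinct lines through a point of the plane form six regions. For a uniformly chosen region, the sides of two given lines on which it lies are not independent. There are, however, eight feasible choices of directions, two of which give only the common point. Counting all eight restores the independence used in (1).

No smaller constant than $2^n$ is valid for all $m$. Take the $m=nt$ hyperplanes $x_j = k$, for $j=1,\ldots,n$ and $k=1,\ldots,t$. In each coordinate, $t+1$ choices of directions are feasible, and the resulting intervals have $2t$ endpoints in total. The conditional mean is therefore $(2t/(t+1))^n$, which tends to $2^n$.

Fairness of the coins entered (1) only through the value of $P(G_p)$. Suppose instead that the directions are conditionally independent given $(A,b)$, and that each direction of each constraint has conditional probability at least $q>0$. Then $P(G_p) \ge q^n$ for fixed $(A,b)$, and the same proof gives $E[\,v(S) \mid S \ne \emptyset\,] \le q^{-n}$, whatever the number of constraints and the distribution of $(A,b)$.
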